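# A short proof of strong selection consistency in structured logistic-normal mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Narisetty, He and Shen (2025) studied spike and slab priors for a high-dimensional mixture model used in subgroup analysis. Their main theorem states that the total posterior odds of the false models against the true model tend to zero. We give a short, self-contained proof. Jensen's inequality on a small cube bounds each marginal likelihood by the square of an integrated square-root likelihood. The expectation of that integral is controlled by Hellinger affinities, and a single binomial sum then handles all false models. No empirical process theory, concentration inequality, test or covering argument is needed. The proof allows a less diffuse slab and gives a sharper contraction rate. We also show by counterexample that the printed hypotheses need two corrections, one for non-randomized treatments and one for dimensions growing more slowly than every power of the sample size.

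**Keywords and phrases:** Bayesian variable selection, Hellinger affinity, mixture models, strong selection consistency, subgroup analysis.

## 1. Introduction

In subgroup analysis, prognostic variables affect the response under either treatment, while predictive variables determine who benefits from treatment. The logistic-normal mixture of Shen and He [9] gives each role its own regression. Zhang, Narisetty, He and Shen [16] placed spike and slab priors on both regressions. They obtained strong selection consistency in high dimensions (their Theorem 3.3) and deduced a posterior contraction rate (their Theorem 3.4). Earlier selection results of this kind are due to Narisetty and He [7] for linear regression and Narisetty et al. [8] for logistic regression.

The difficulty for mixtures is that the log-likelihood is not concave. The proof in [16] bounds it from both sides, uniformly over the parameter space. It imports an empirical process inequality from Wang [14] and a Kullback–Leibler bound from Städler et al. [10], applies peeling, and sums separately over three classes of false models. We know of no other proof for this model. In other settings, Yang and Pati [15] treat the ordinary posterior through tests and entropy conditions. Li and Lu [6] treat generalized linear models through concavity, score tail bounds and a uniform approximation of the Hessian. Tests can be avoided by raising the likelihood to a power less than one [13, 1], but this changes the posterior.

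In this paper, we show that the square-root likelihood controls the ordinary posterior directly. This has three consequences. First, the only expectation bound needed for the likelihood is at a single parameter value. Second, one deterministic inequality handles both the numerator and the denominator of the posterior odds. Third, a false inclusion and a false omission are charged the same factor, so the false models need not be classified.

Several ingredients have precedents. Square roots of posterior quantities were used by Walker [12], and fractional moments of bounds on posterior odds by Li and Lu [6]. Removing a linear term by a mean-zero perturbation appears in the denominator bound of Castillo et al. [2] and in the penalized likelihood bounds of Chatterjee and Barron [3]. Passing from a supremum bound to a comparison of two integrals is the usual route to Nikolskii-type inequalities. Our bound for one observation follows the tail argument of Teicher [11] and a compactness argument of the kind used by Chen [4]. Our contribution is to combine these devices into a bound on the numerator of the posterior odds. None of the cited results is assumed in the proofs.

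Section 2 describes the model and the posterior. Section 3 states the results and compares the hypotheses with those of [16], including the two corrections. Section 4 is a brief discussion, and Appendix A contains the proofs.

## 2. Model and priors

### 2.1. Structured logistic-normal mixture model

Unit $i$ has fixed prognostic covariates $z_i\in\mathbb R^{p_1}$, fixed predictive covariates $x_i\in\mathbb R^{p_2}$ and a treatment indicator $t_i\in\{0,1\}$. Let $p=p_1+p_2\ge2$. We use the parameterization of [16, Section 3.1], namely $\theta=(b,s_1,s_2,\rho)$ with $b=(\gamma,\phi)\in\mathbb R^p$. Given the treatments, the responses $y_1,\dots,y_n$ are independent with densities

$$
f_{i,\theta}(y)=w(x_i^T\gamma)\,g(y;z_i^T\phi+t_is_1,\rho)+w(-x_i^T\gamma)\,g(y;z_i^T\phi+t_is_2,\rho),\tag{1}
$$

where $w(u)=e^u/(1+e^u)$ and $g(y;a,\rho)=\rho(2\pi)^{-1/2}e^{-(\rho y-a)^2/2}$. The true parameter is $\theta_0$, and $I_0$ is the support of $b_0$. The likelihood ratio is

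$$
R(\theta)=\prod_{i=1}^n \frac{f_{i,\theta}(y_i)}{f_{i,\theta_0}(y_i)}.
$$

A model is a set $I\subset\{1,\dots,p\}$. Let $E_I$ be the subspace on which $b_j=0$ for $j\notin I$, and let $d_I=|I|+3$ be its dimension. Under model $I$, the likelihood is evaluated at the projection $\theta_I$ of $\theta$ onto $E_I$.

### 2.2. Variable selection priors and marginal posterior

Each index enters $I$ independently with probability $q$. Given $I$, the coefficients are independent, with $b_j\sim N(0,\tau_1^2)$ for $j\in I$ and $b_j\sim N(0,\tau_0^2)$ otherwise. Independently, $(s_1,s_2,\rho)$ has a fixed positive continuous density on $\mathbb R^2\times(0,\infty)$. This covers the normal and gamma priors of [16]. Write $\pi_I$ for the prior density of $\theta_I$ on $E_I$.

As in [16], models are restricted to $\mathcal I(m_n)=\{I:|I|\le m_n\}$, where $m_n=(n/\log p)^{1/2}\wedge p$. For a fixed $M>0$, the active parameter is restricted to

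$$
\Theta_I=\{\theta\in E_I:\ \|\theta-\theta_{0I}\|_1\le M,\ |\log\rho|\le M,\ s_1>s_2\}.
$$

The inequality $s_1>s_2$ is the labeling convention of [16]. The spike coordinates integrate to one, as in the first display of [16, Appendix A.3]. Thus, given $I$, their posterior equals their prior, and for Borel sets $B\subset\Theta_I$,

$$
\Pi(I,\ \theta_I\in B\mid Y)\ \propto\ \Big(\frac q{1-q}\Big)^{|I|}\int_B R(\theta)\pi_I(\theta)\,d\theta.\tag{2}
$$

Throughout, the covariate entries and $\|b_0\|_1$ are bounded, and $(s_{10},s_{20},\rho_0)$ stays in a compact subset of $\{s_1>s_2,\ |\log\rho|<M\}$. This makes explicit the bounded, interior true parameter used in [16, Appendices A.1, A.3 and A.7]. Hence there is a constant $K\ge1$ that bounds the covariate entries and satisfies

$$
\begin{aligned}
\Theta_I&\subset\{\theta\in E_I:\ \|\theta\|_1\le K,\ \rho\ge1/K,\ s_1\ge s_2\}\quad\text{for all }I,\\
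\Theta_{I_0}&\supset\{\theta\in E_{I_0}:\ \|\theta-\theta_0\|_1\le1/K\}.
\end{aligned}\tag{3}
$$

Our lemmas and theorems use no property of the Borel sets $\Theta_I$ other than (3).

## 3. Theoretical results

### 3.1. Conditions

Notation: $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity. Put $k=|I_0|\vee1$ and $T=(t_1,\dots,t_n)^T$. Let $X_I$ and $Z_I$ be the design matrices of model $I$, and let $\tilde Z_I=(Z_I,T)$.

**Condition 1.** $\log p=o(n)$.

**Condition 2.** We have $I_0\in\mathcal I(m_n)$. For all $I\in\mathcal I(m_n)$, the eigenvalues of $X_I^TX_I/n$ and $\tilde Z_I^T\tilde Z_I/n$ lie in a fixed interval $[\lambda_1,\lambda_2]\subset(0,\infty)$. The treatments are of one of two types:

- (a) *Randomized.* The $t_i$ are independent, with $P(t_i=1)$ bounded away from zero. The eigenvalue bounds then need only hold on an event of probability at least $1/2$.
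- (b) *Fixed.* The lower eigenvalue bound also holds for $X_I^T\operatorname{diag}(T)X_I/n$.

**Condition 3.** Let $\bar C>0$ be any constant, let $\tilde C\ge\bar Ck$, and put $N=n\vee p^{2+2\tilde C}$. The prior satisfies

$$
n\tau_1^2\asymp N,\qquad q/(1-q)\asymp 1/p .
$$

**Condition 4.** For a constant $A>0$, we have $nb_{0j}^2\ge A\log N$ for every $j\in I_0$.

Condition 1 and the eigenvalue bounds are those of [16]. The requirement (a) or (b) is the first correction. When $t_i=0$, the density (1) does not depend on $\gamma$, so information about $\gamma$ must come from treated units. For a randomized trial, no further design assumption is added.

Condition 3 is weaker than its counterpart in [16], where $\bar C$ is a particular constant from an empirical process bound. If $|I_0|$ is bounded, we allow every fixed $\tilde C>0$. We also allow $|I_0|$ and $\tilde C$ to grow with $n$.

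The signal condition in [16] is $nb_{0j}^2\ge C_0|I_0|\log p$, and the proof there takes $C_0$ sufficiently large in terms of $\tilde C$. If $\log n=O(\log p)$, then $\log N=O((1+\tilde C)\log p)$, so that condition implies Condition 4. When $\log p=o(\log n)$, it is insufficient for every $C_0$. Using $\log N$ is the second correction.

### 3.2. Main results

Let $\mu_I$ be $n^{d_I/2}$ times Lebesgue measure on $E_I$. Let $Q_I\subset E_I$ be the open coordinate cube with center zero and side $n^{-1/2}$, so that $\mu_I(Q_I)=1$. Put

$$
W=\frac1n\sum_{i=1}^ny_i^2,\qquad \epsilon=\frac1{p\sqrt N}.
$$

The constants $c,C,c_*,C_*$ below are positive and do not depend on $n$, $I$ or $A$. The values of $c$ and $C$ may change from line to line. The following three lemmas hold under Conditions 1–4, for all sufficiently large $n$ and all $I\in\mathcal I(m_n)$.

**Lemma 3.1.** *For every data set, every $\theta\in\Theta_I$ and $a\in\{1/2,1\}$,*

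$$
R(\theta)^a\le e^{C(d_I+W)}\int_{\theta+Q_I}R^a\,d\mu_I .
$$

**Lemma 3.2.** *For every $\theta\in\Theta_I+Q_I$,*

$$
\mathbb E\sqrt{R(\theta)}\le e^{-cn\|\theta-\theta_0\|_2^2}.
$$

Lemma 3.1 says that the likelihood has no narrow peaks. Lemma 3.2 is a quantitative form of identifiability. Together they give the bound from which both theorems follow.

**Lemma 3.3.** *If $B\subset\Theta_I$ is a Borel set on which $\|\theta-\theta_0\|_2\ge r\ge0$, then*

$$
\mathbb E\left[e^{-C_*W}\left\{\frac{\Pi(I,\ \theta_I\in B\mid Y)}{\Pi(I_0\mid Y)}\right\}^{1/2}\right]
\le e^{C_*(|I|+k)}\,\epsilon^{(|I|-|I_0|)/2}\,e^{-c_*nr^2}.\tag{4}
$$

**Theorem 3.4.** *Suppose that Conditions 1–4 hold with $A\ge1/c_*$. Then, for any spike variance $\tau_0^2$,*

$$
\sum_{I\in\mathcal I(m_n)\setminus\{I_0\}}\frac{\Pi(I\mid Y)}{\Pi(I_0\mid Y)}\xrightarrow{P}0,
\qquad\text{and hence}\qquad \Pi(I_0\mid Y)\xrightarrow{P}1.
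$$

*More precisely, the sum is $O_P(N^{-\delta})$ for every $\delta<\bar C/(2+2\bar C)$.*

These are both conclusions of Theorem 3.3 of [16]. That theorem is stated on an event where an empirical process is small. Our convergence is unconditional, so it holds on that event as well. The same proof covers bounded and unbounded $p$.

For estimation, the spike must also be small.

**Condition 5.** $np\tau_0^2=O(1)$.

**Theorem 3.5.** *Under the assumptions of Theorem 3.4 and Condition 5, for every positive sequence $r_n$ with $nr_n^2/k\to\infty$,*

$$
\Pi(\|\theta-\theta_0\|_2\ge r_n\mid Y)\xrightarrow{P}0.
$$

Suppose that $I_0\neq\emptyset$ and that $p\to\infty$, as in the proofs of [16]. Then the radius $(C'|I_0|\log p/n)^{1/2}$ in their Theorem 3.4 is admissible for every $C'>0$. Indeed, $\log p$ can be replaced by any sequence tending to infinity.

### 3.3. Necessity of the two corrections

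**Proposition 3.6.** *In each of the following cases there is an example, with $p\to\infty$ and any prescribed constant $\tilde C>0$, in which $\Pi(I_0\mid Y)\xrightarrow{P}0$.*

1. *Conditions 1–4 hold, with arbitrarily large $A$, except for the requirement (a) or (b).*
2. *Conditions 1–3 hold, and the smallest signal satisfies $nb_{0j}^2=\frac14\log N$.*

*For every $C_0$, both examples eventually satisfy Conditions 1–4 as printed in [16].*

The second example also shows that the order $\log N$ in Condition 4 cannot be lowered in general.

## 4. Discussion

The proof uses two properties of the mixture. Each component log-density, including its mixing weight, has curvature bounded from below. The Hellinger distance also dominates the distance between parameters. Concavity plays no role, and Lemma 3.1 removes the need to control the fluctuations of the likelihood uniformly.

Like [16], we work on a bounded parameter space with distinct treatment effects. We make no claim about the posterior on an unbounded space or about treatment effects that merge as $n$ grows. The constant $c_*$ comes from a compactness argument and is not explicit.

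## Appendix A: Proof of main results

Since $m_n/\sqrt n=(\log p)^{-1/2}\wedge pn^{-1/2}\to0$, we may assume that $\|v\|_1\le1/(2K)$ for all $v\in Q_I$ and $I\in\mathcal I(m_n)$. By (3), we then have $\theta_0+Q_{I_0}\subset\Theta_{I_0}$, $s_{10}-s_{20}\ge1/K$, and

$$
\|\theta\|_1\le2K,\qquad \rho\ge\frac1{2K},\qquad s_1-s_2\ge-\frac1{2K}\qquad\text{on }\Theta_I+Q_I.\tag{5}
$$

Also $\mathbb Ey_i^2\le C$, so $W=O_P(1)$. We write increments as $v=(v_\gamma,v_\phi,v_{s_1},v_{s_2},v_\rho)$.

### A.1. Proof of Lemma 3.1

Fix $i$ and write the two terms of (1) as $f_{i,\theta}(y_i)=e^{\ell_1(\theta)}+e^{\ell_2(\theta)}$. Since $(\log w)''\ge-1/4$, Taylor's formula and (5) give, for $v\in Q_I$,

$$
\ell_j(\theta+v)\ge\ell_j(\theta)+\nabla\ell_j(\theta)^Tv-\tfrac18(x_i^Tv_\gamma)^2-2K^2v_\rho^2-\tfrac12(y_iv_\rho-z_i^Tv_\phi-t_iv_{s_j})^2 .
$$

Under the probability measure $\mu_I$ on $Q_I$, the $d_I$ coordinates of $v$ are independent, with mean zero and variance $1/(12n)$. Therefore

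$$
\int_{Q_I}\ell_j(\theta+v)\,d\mu_I(v)\ge\ell_j(\theta)-C(d_I+y_i^2)/n .
$$

The function $\log(e^{u_1}+e^{u_2})$ is convex and increasing in each argument. By Jensen's inequality, the last bound also holds with $\log f_{i,\cdot}(y_i)$ in place of $\ell_j$. Summing over $i$ gives

$$
\int_{\theta+Q_I}\log R\,d\mu_I\ge\log R(\theta)-C(d_I+W).
$$

Multiply by $a$, exponentiate, and apply Jensen's inequality once more. □

### A.2. Proof of Lemma 3.2

*One observation.* Let $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. For $\psi=(\eta,a_1,a_2,\rho)$, put $f_\psi=w_1g_1+w_2g_2$, where $w_1=w(\eta)$, $w_2=1-w_1$ and $g_j=g(\cdot\,;a_j,\rho)$. We claim that

$$
h(f_\psi,f_{\psi'})\ge c\|\psi-\psi'\|_2\tag{6}
$$

on the compact set of pairs whose coordinates are at most $2K^2$ in absolute value and which satisfy

$$
\rho,\rho'\ge\frac1{2K},\qquad a_1-a_2\ge-\frac1{2K},\qquad a_1'-a_2'\ge\frac1K .
$$

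Distinct normal densities are linearly independent over the polynomials. To see this, take a vanishing combination with nonzero polynomial coefficients. Divide by the density with the largest variance, breaking ties by the largest mean. Its coefficient must tend to zero as $y\to+\infty$, which is impossible.

If (6) fails, there is a sequence of distinct pairs along which $h(f_\psi,f_{\psi'})/\|\psi-\psi'\|_2\to0$. Pass to a subsequence along which the pairs converge and the directions $(\psi-\psi')/\|\psi-\psi'\|_2$ converge to a unit vector $u$. Denote the limiting pair by $(\psi,\psi')$.

Fatou's lemma gives $f_\psi=f_{\psi'}$. The two components of $f_{\psi'}$ are distinct, so by linear independence $f_\psi$ has the same components with the same weights. The labels cannot be exchanged, since that would give $a_1-a_2\le-1/K$. Hence $\psi=\psi'$.

The difference quotients of the square-root densities now converge pointwise to $u^T\nabla_\psi\sqrt{f_\psi}$. A second use of Fatou's lemma gives, for all $y$,

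$$
0=u^T\nabla_\psi f_\psi(y)=\sum_{j=1}^2w_jg_j(y)\Big\{(-1)^{j-1}(1-w_j)u_\eta+(\rho y-a_j)u_{a_j}+\big(\rho^{-1}-y(\rho y-a_j)\big)u_\rho\Big\}.
$$

Both polynomials in braces must vanish. Their quadratic, linear and constant coefficients give in turn $u_\rho=0$, $u_{a_1}=u_{a_2}=0$ and $u_\eta=0$. This contradicts $\|u\|_2=1$ and proves (6). The same argument with one component and no $\eta$ proves (6) for the family $g(\cdot\,;a,\rho)$ with $\psi=(a,\rho)$.

*The sample.* Put $v=\theta-\theta_0$. By (5), we may apply (6) to treated units and its one-component version to controls. In either case $h^2(f_{i,\theta},f_{i,\theta_0})\ge cD_i(v)$, where

$$
D_i(v)=t_i(x_i^Tv_\gamma)^2+\sum_{j=1}^2(z_i^Tv_\phi+t_iv_{s_j})^2+v_\rho^2 .
$$

Let $D(v)=n^{-1}\sum_i\mathbb ED_i(v)$. This expectation is over $t_i$ and is trivial for fixed treatments. By independence,

$$
\mathbb E\sqrt{R(\theta)}=\prod_{i=1}^n\Big\{1-\tfrac12\mathbb Eh^2(f_{i,\theta},f_{i,\theta_0})\Big\}\le e^{-cnD(v)}.
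$$

It remains to show that $D(v)\ge c\|v\|_2^2$. Under either form of Condition 2, $D(u)\asymp\|u\|_2^2$ uniformly over vectors $u$ with at most $m_n$ nonzero $b$-coordinates.

Suppose that $v$ has more than $m_n$ such coordinates. It has at most $|I|+|I_0|$, and necessarily $m_n=(n/\log p)^{1/2}$. Conditions 3 and 4 give

$$
2A\bar C|I_0|^3\log p\le n|I_0|^2\min_{j\in I_0}b_{0j}^2\le nK^2,
$$

so $|I_0|=O(m_n^{2/3})=o(m_n)$ by Condition 1. Write $v=v'+v''$, where $v''$ consists of the $|I_0|$ nonzero $b$-coordinates of $v$ that are smallest in absolute value. Both parts have at most $m_n$ nonzero $b$-coordinates, and $\|v''\|_2^2\le(|I_0|/m_n)\|v\|_2^2$. Since $\sqrt D$ is a seminorm,

$$
\sqrt{D(v)}\ge c\|v'\|_2-C\|v''\|_2\ge(c-o(1))\|v\|_2 .\qquad\square
$$

### A.3. Proof of Lemma 3.3

By Condition 3, $\tau_1$ is bounded away from zero and $q/\{(1-q)\tau_1\}\asymp\epsilon\sqrt n$. By (3), the weight $\{q/(1-q)\}^{|I|}\pi_I(\theta)$ in (2) is therefore within a factor $e^{Cd_I}$ of $(\epsilon\sqrt n)^{|I|}$ on $\Theta_I$. This remains true if the two regressions have different hyperparameters of the same orders. Hence

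$$
\frac{\Pi(I,\ \theta_I\in B\mid Y)}{\Pi(I_0\mid Y)}\le e^{C(d_I+d_{I_0})}\,\epsilon^{|I|-|I_0|}\,\frac{\int_BR\,d\mu_I}{\int_{\Theta_{I_0}}R\,d\mu_{I_0}}.\tag{7}
$$

Since $R(\theta_0)=1$, Lemma 3.1 with $a=1$ gives

$$
\int_{\Theta_{I_0}}R\,d\mu_{I_0}\ge e^{-C(d_{I_0}+W)}.\tag{8}
$$

For the numerator, put $S=\int_{B+Q_I}\sqrt R\,d\mu_I$. Lemma 3.1 with $a=1/2$ gives $\sqrt R\le e^{C(d_I+W)}S$ on $B$. This yields the key inequality

$$
\int_BR\,d\mu_I\le\Big(\sup_B\sqrt R\Big)\int_B\sqrt R\,d\mu_I\le e^{C(d_I+W)}S^2 .\tag{9}
$$

By (7)–(9), the square root of the posterior ratio is at most $e^{C(d_I+d_{I_0}+W)}\epsilon^{(|I|-|I_0|)/2}S$.

Every $v\in Q_I$ has $n\|v\|_2^2\le d_I/4$, so $nr^2\le2n\|\theta-\theta_0\|_2^2+d_I/2$ on $B+Q_I$. Apply Tonelli's theorem and Lemma 3.2, and use this inequality on half of the exponent:

$$
\mathbb ES\le e^{-cnr^2/4+cd_I/8}\int_{E_I}e^{-cn\|\theta-\theta_0\|_2^2/2}\,d\mu_I(\theta)\le e^{-cnr^2/4+cd_I/8}\,(2\pi/c)^{d_I/2}.
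$$

Since $d_I+d_{I_0}\le|I|+7k$, this proves (4). □

### A.4. Proof of Theorem 3.4

Every $\theta\in\Theta_I$ vanishes on $I_0\setminus I$. By Condition 4, we may apply Lemma 3.3 with $B=\Theta_I$ and $nr^2=A|I_0\setminus I|\log N$. Since $c_*A\ge1$ and $N^{-1}\le\epsilon$, we have $e^{-c_*nr^2}\le\epsilon^{|I_0\setminus I|}$. Also $|I|\le k+|I\triangle I_0|$. The right side of (4) is thus at most

$$
e^{2C_*k}\big(e^{C_*}\sqrt\epsilon\big)^{|I\triangle I_0|}.
$$

Let $\Sigma$ be the sum in the theorem. Subadditivity of the square root and the binomial theorem give

$$
\mathbb E\big[e^{-C_*W}\sqrt\Sigma\big]\le e^{2C_*k}\Big\{\big(1+e^{C_*}\sqrt\epsilon\big)^p-1\Big\}.\tag{10}
$$

Condition 3 implies

$$
p\sqrt\epsilon=(p^2/N)^{1/4}\le N^{-\bar C/(4+4\bar C)},\qquad k\log k\le k\log p\le\frac{\log N}{2\bar C}.
$$

As $N\to\infty$, the second bound gives $k=o(\log N)$. The right side of (10) is therefore at most $N^{-\bar C/(4+4\bar C)+o(1)}$. Markov's inequality and $W=O_P(1)$ give the stated rate for $\Sigma$. Finally, $\Pi(I_0\mid Y)=1/(1+\Sigma)$. □

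*Remark.* Theorem 3.4 also holds if $s_1>s_2$ is not imposed on the prior. The map $(\gamma,s_1,s_2)\mapsto(-\gamma,s_2,s_1)$ preserves the likelihood, the prior of [16], the support and the $\ell_1$ norm. Each numerator is then at most twice the integral over the largest set allowed by (3), while the denominator can only increase.

### A.5. Proof of Theorem 3.5

Let $B=\{\theta\in\Theta_{I_0}:\|\theta-\theta_0\|_2\ge r_n/2\}$. Given $I=I_0$, the squared norm of the spike coordinates has posterior mean at most $p\tau_0^2$. By Markov's inequality,

$$
\Pi(\|\theta-\theta_0\|_2\ge r_n\mid Y)\le\Pi(I\ne I_0\mid Y)+\frac{\Pi(I_0,\ \theta_{I_0}\in B\mid Y)}{\Pi(I_0\mid Y)}+\frac{4p\tau_0^2}{r_n^2}.
$$

The first term is $o_P(1)$ by Theorem 3.4. For the second, the right side of (4) is at most $e^{2C_*k-c_*nr_n^2/4}\to0$, so this term is $o_P(1)$ too. The third is $O(1/(nr_n^2))$ by Condition 5. □

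### A.6. Proof of Proposition 3.6

Let $n$ run through the powers of two. Let $p\to\infty$ be even, with $\log p=o(\log n)$. Take $q=1/p$ and $n\tau_1^2=N$, and note that eventually $N=n$.

Let $H$ consist of the first $p/2$ columns of a Hadamard matrix of order $n/2$ whose first column is all ones. Form both $X$ and $Z$ by stacking two copies of $H$, and treat the first $n/2$ units. In one of the two matrices, replace the treated half of the second column by zeros, and let $j$ index that covariate. Set $I_0=\{j\}$ and $(s_{10},s_{20},\rho_0)=(1,0,1)$.

The columns of each matrix are orthogonal, with squared norms $n$ or $n/2$. The vector $T$ is orthogonal to all of them except the intercept, with which it makes an angle $\pi/4$. The eigenvalue bounds printed in [16] therefore hold.

*Case 1.* Alter $X$ and take $b_{0j}=1$. Both signal conditions hold for any constants once $n$ is large. The likelihood does not depend on $b_j$, and $\Theta_{\{j\}}$ projects into $\Theta_\emptyset$. Integrating out $b_j$ in (2) gives

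$$
\Pi(I_0\mid Y)\le\frac q{1-q}\,\Pi(\emptyset\mid Y)\to0 .
$$

*Case 2.* Alter $Z$, so that Condition 2(b) holds, and take $nb_{0j}^2=\frac14\log N$. The signal condition of [16] eventually holds for every $C_0$.

Let $P'$ be the law obtained by replacing $b_{0j}$ with zero. Its true model is empty, and it satisfies Conditions 1–4 and (3) with the same sets $\Theta_I$. Put $U=e^{-C_*W}\Pi(\{j\}\mid Y)^{1/2}\le1$. Lemma 3.3 under $P'$, with $r=0$, gives

$$
\mathbb E'U^2\le\mathbb E'U\le C\sqrt\epsilon\le CN^{-1/4}.
$$

The laws $P$ and $P'$ differ only by shifts of size $|b_{0j}|$ in $n/2$ independent standard normal responses. Hence $\mathbb E'(dP/dP')^2=e^{nb_{0j}^2/2}=N^{1/8}$. The Cauchy–Schwarz inequality gives $(\mathbb EU)^2\le CN^{-1/8}\to0$. Since $W=O_P(1)$, we conclude that $\Pi(I_0\mid Y)\xrightarrow{P}0$. □
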